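\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE \bf A Short Proof of Output Feedback Consensus for Bounded Solutions of Networked Heterogeneous Nonlinear Negative-Imaginary Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the consensus theorem of Shi, Vladimirov and Petersen for a connected network of heterogeneous nonlinear negative-imaginary (NI) plants with output strictly negative-imaginary (OSNI) controllers on the edges. The proof selects a disagreeing state of least storage and shows that the storage of the network falls below that value. It uses no invariance principle, limit set or steady-state analysis of the controllers, and two of the original conditions on the controllers drop out. Under the remaining zero-output and open-loop gain conditions, every bounded solution reaches consensus. Consensus is therefore local when the closed-loop storage function is positive definite, and global when it is radially unbounded. The original statement leaves the initial states unspecified, and an example shows that its hypotheses do not give consensus for unbounded solutions.
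\end{abstract}

\section{Introduction}
Lanzon and Petersen developed negative-imaginary (NI) systems theory for the robust control of flexible structures whose force actuators and position sensors are co-located \cite{lanzon2008,petersen2010}. A nonlinear version, in which a system with input $u$ and output $y$ is dissipative for the supply rate $u^T\dot y$, appeared in \cite{ghallab2018} (see also \cite{ghallab2022}). Nonlinear output strictly negative-imaginary (OSNI) systems, which also dissipate a fixed multiple of $|\dot y|^2$, were defined in \cite{shi2020identical}. In this theory, the Lyapunov function of a positive feedback loop is the sum of the two storage functions minus the product of the two outputs.

Consensus of heterogeneous linear NI plants was obtained in \cite{wang2015} by placing a controller on each edge of a graph. Shi, Vladimirov and Petersen proved the nonlinear counterpart in \cite[Theorem~1]{shi2020hetero}, which is the subject of this paper. They first prove two lemmas on the aggregated plants and controllers and derive a Lyapunov inequality. They then invoke LaSalle's invariance principle, show that the controllers are in steady state when the storage is constant, and show that this steady state is zero. Later results on free body motion \cite{shi2020free} and nonlinear feedthrough \cite{chen2024} have different hypotheses, but they too pass through aggregation lemmas, an invariance argument and a steady-state analysis. We know of no simpler proof of the theorem than the one in \cite{shi2020hetero}.

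Our contribution is a proof in which one minimisation replaces the invariance principle and the steady-state analysis is absent. In the closure of a bounded trajectory, consider the states at which two given outputs differ by at least $\delta$, and choose one of least storage. The storage cannot remain constant from this state, so the trajectory itself must reach a lower level. From then on, it has too little storage to disagree by $\delta$. The Lyapunov inequality and the deduction from the gain and zero-output conditions are taken from \cite{shi2020hetero} and are proved again here. The minimisation is a variant of the compactness arguments of Lyapunov, Barbashin and Krasovskii, and LaSalle \cite{barbashin1952,lasalle1960,khalil2002}, and we do not claim it as a new principle of stability theory.

The statement in \cite{shi2020hetero} does not say which initial states are covered. Its proof applies to bounded solutions, as LaSalle's principle requires, and the related results in \cite{chen2024} are stated as local ones. We prove consensus for every bounded solution, under fewer assumptions. If the original statement is read as covering all solutions, then it is false, as we show in Section~\ref{sec:unbounded}.

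Notation: $|\cdot|$ is the Euclidean norm, $I_m$ is the identity matrix of order $m$, and $\otimes$ is the Kronecker product. A bar marks a constant signal. A function $V$ is positive definite if $V(0)=0$ and $V(x)>0$ for $x\neq0$. It is radially unbounded if $V(x)\to+\infty$ as $|x|\to\infty$.

Graph theory preliminaries: Let $\mathcal G$ be an undirected graph with $N$ nodes and $l$ edges, and orient the edges arbitrarily. Row $k$ of the incidence matrix $\mathcal Q\in\mathbb R^{l\times N}$ has the entry $1$ at the initial node of edge $k$, the entry $-1$ at its terminal node, and zeros elsewhere. If $\mathcal G$ is connected and $(\mathcal Q\otimes I_m)Y=0$, then the $N$ blocks of $Y$ agree across every edge and hence are all equal.

\section{Preliminaries}
Every plant and controller below has the form
\begin{equation}\label{eq:system}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with $u,y\in\mathbb R^m$, $f$ locally Lipschitz and $h$ of class $C^1$. The state dimension may vary from system to system.

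\begin{definition}\cite{shi2020identical}\label{def:NI}
We call (\ref{eq:system}) nonlinear NI if some positive definite $C^1$ storage function $V$ satisfies $\dot V\leq u^T\dot y$ along all of its solutions.
\end{definition}

\begin{definition}\cite{shi2020identical}\label{def:OSNI}
We call (\ref{eq:system}) nonlinear OSNI if some positive definite $C^1$ storage function $V$ and some $\epsilon>0$ satisfy $\dot V\leq u^T\dot y-\epsilon|\dot y|^2$ along all of its solutions.
\end{definition}

We use two basic facts about $\dot x=F(x)$ with $F$ locally Lipschitz \cite[Ch.~3]{khalil2002}. A solution that is bounded in forward time exists for all $t\geq0$. Also, the state $\phi_t(z)$ reached at time $t$ from $z$ is continuous in $z$ wherever it is defined. Consequently, \emph{a solution starting in the closure $K$ of a bounded trajectory $\{x(t):t\geq0\}$ stays in $K$ for all $t\geq0$}. Indeed, if $z=\lim_n x(t_n)$, then $\phi_t(z)=\lim_n x(t_n+t)\in K$ as long as $\phi_t(z)$ exists, and $K$ is bounded.

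\section{Robust output feedback consensus}
Place a nonlinear NI plant $H_{pi}$ at each node $i$ of $\mathcal G$, with state $x_{pi}$, input $u_{pi}$, output $y_{pi}$ and storage function $V_{pi}$. Place a nonlinear OSNI controller $H_{ck}$ on each edge $k$, with the corresponding quantities $x_{ck}$, $u_{ck}$, $y_{ck}$, $V_{ck}$ and the constant $\epsilon_k>0$. Stack the inputs and outputs into the vectors $U_p$, $Y_p$, $U_c$ and $Y_c$. The protocol of \cite{shi2020hetero} is
\begin{equation}\label{eq:protocol}
U_c=(\mathcal Q\otimes I_m)Y_p,\qquad U_p=(\mathcal Q^T\otimes I_m)Y_c.
\end{equation}
Let $x$ collect all plant and controller states. The four stacked signals are $C^1$ functions of $x$, so the closed loop has the form $\dot x=F(x)$ with $F$ locally Lipschitz. Its storage function is
\begin{equation*}
W(x):=\sum_{i=1}^N V_{pi}(x_{pi})+\sum_{k=1}^l V_{ck}(x_{ck})-U_c^TY_c.
\end{equation*}

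\begin{definition}
A closed-loop solution reaches output feedback consensus if $y_{pi}(t)-y_{pj}(t)\to0$ as $t\to+\infty$ for every pair of nodes $i,j$.
\end{definition}

The assumptions of \cite{shi2020hetero} are as follows. We split the first two into parts, because their parts (a) will not be needed.

\begin{assumption}\label{A1}
For each controller and each time interval of positive length: (a) $y_{ck}$ is constant exactly when $x_{ck}$ is constant; (b) $y_{ck}\equiv0$ exactly when $x_{ck}\equiv0$.
\end{assumption}

\begin{assumption}\label{A2}
For each controller and each time interval of positive length: (a) if $x_{ck}$ is constant, then so is $u_{ck}$; (b) if $x_{ck}\equiv0$, then $u_{ck}\equiv0$.
\end{assumption}

\begin{assumption}\label{A3}
Open the loop by replacing $Y_c$ in (\ref{eq:protocol}) with any constant vector $\bar U$. Whenever a solution of this open loop has $Y_c(t)=\bar Y_c$ for all $t\geq0$, we have $\bar U^T\bar Y_c\leq\gamma|\bar U|^2$ for some $\gamma\in(0,1)$.
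\end{assumption}

\begin{theorem}\label{thm}
Let nonlinear NI plants and nonlinear OSNI controllers be interconnected by (\ref{eq:protocol}) over a connected graph $\mathcal G$, and let Assumptions \ref{A1}(b), \ref{A2}(b) and \ref{A3} hold. Then every bounded solution reaches output feedback consensus. If $W$ is positive definite, this includes every solution starting in some neighbourhood of the origin. If $W$ is radially unbounded, it includes every solution.
\end{theorem}

\begin{proof}
By (\ref{eq:protocol}), $U_p^T\dot Y_p=Y_c^T\dot U_c$. The total supply $U_p^T\dot Y_p+U_c^T\dot Y_c$ is therefore the derivative of $U_c^TY_c$, and adding the inequalities of Definitions \ref{def:NI} and \ref{def:OSNI} gives
\begin{equation}\label{eq:Wdot}
\dot W\leq-\sum_{k=1}^l\epsilon_k|\dot y_{ck}|^2\leq0.
\end{equation}

Let $x(t)$ be a bounded solution and $K$ the closure of its trajectory. Fix nodes $i,j$ and $\delta>0$, and let $S$ be the compact set of states in $K$ at which $|y_{pi}-y_{pj}|\geq\delta$. We must show that $x(t)\notin S$ for all large $t$. We may suppose that $S$ is nonempty, and we choose $z\in S$ minimising $W$ over $S$.

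Along the solution from $z$, the function $W$ falls below $W(z)$. Otherwise, (\ref{eq:Wdot}) gives $Y_c\equiv\bar Y_c$, so this solution also solves the open loop with $\bar U=\bar Y_c$. Assumption \ref{A3} then gives $|\bar Y_c|^2\leq\gamma|\bar Y_c|^2$, so $Y_c\equiv0$, and Assumptions \ref{A1}(b) and \ref{A2}(b) give $U_c\equiv0$. As $\mathcal G$ is connected, $y_{pi}=y_{pj}$ at $z$, contrary to $z\in S$.

The solution from $z$ stays in $K$. Thus the open set $\{W<W(z)\}$ meets $K$, and so it contains some $x(T)$. For all $t\geq T$,
\begin{equation*}
W(x(t))\leq W(x(T))<W(z)=\min_S W,
\end{equation*}
and hence $x(t)\notin S$, as required.

Finally, if $W$ is positive definite, put $c=\min_{|x|=1}W(x)>0$. By (\ref{eq:Wdot}), a solution starting in $\{|x|<1,\ W<c\}$ never reaches the unit sphere. If $W$ is radially unbounded, every solution stays in the bounded set $\{W\leq W(x(0))\}$.
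\end{proof}

\begin{remark}
The usual proof of LaSalle's principle \cite[Lemma~4.1, Theorem~4.4]{khalil2002} constructs the positive limit set and shows that it is nonempty, compact and invariant, and that it attracts the solution. It then shows that $W(x(t))$ converges and that $W$ is constant on the limit set. Of all this, only the one-line forward invariance of $K$ has a counterpart above. The minimisation produces the time $T$ in the definition of convergence directly.
\end{remark}

\begin{remark}
In \cite{shi2020hetero}, Assumptions \ref{A1}(a) and \ref{A2}(a) serve to make the controller states and inputs constant before Assumption \ref{A3} is applied. That step can be omitted because Assumption \ref{A3} asks only for a constant controller output. Robustness has the same meaning as in \cite{shi2020hetero}: the conclusion holds for every perturbation of the models that preserves the hypotheses. Also, the two sums in $W$ may be replaced by any $C^1$ storage functions satisfying the summed dissipation inequalities, since only these enter (\ref{eq:Wdot}).
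\end{remark}

\section{Examples}
The following examples concern the scope of Theorem \ref{thm} and play no part in its proof. Both have $m=1$, two plants and one controller, with $\mathcal Q=[\,1\ \ {-1}\,]$. Thus $u_c=y_{p1}-y_{p2}$ and $u_{p1}=-u_{p2}=y_c$.

\subsection{A network outside the original assumptions}
Take the plants $\dot x_i=\mu_i(-8x_i+u_{pi})$, $y_{pi}=x_i$, with $\mu_i>0$ for $i=1,2$. They are nonlinear NI with $V_{pi}=4x_i^2$, because $u_{pi}\dot y_{pi}-\dot V_{pi}=\dot x_i^2/\mu_i$. Take the dead-zone controller
\begin{equation*}
\dot x_c=d\left(u_c-x_c,\tfrac12|x_c|\right),\qquad y_c=x_c,
\end{equation*}
where $d(s,a)=\max\{s-a,0\}+\min\{s+a,0\}$. Since $s\,d(s,a)\geq d(s,a)^2$ for $a\geq0$, it is nonlinear OSNI with $V_c=\frac12x_c^2$ and $\epsilon=1$.

Assumption \ref{A1} is immediate, and Assumption \ref{A2}(b) follows from $d(s,0)=s$. In the open loop with constant input $\bar U$, we have $u_c(t)\to\bar U/4$. A constant output $\bar y_c$ requires $|u_c-\bar y_c|\leq\frac12|\bar y_c|$, hence $|\bar y_c|\leq2|u_c(t)|$ for all $t$. Thus $|\bar y_c|\leq\frac12|\bar U|$, and Assumption \ref{A3} holds with $\gamma=\frac12$. Moreover,
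\begin{equation*}
W=2(x_1+x_2)^2+\tfrac32u_c^2+\tfrac12(x_c-u_c)^2
\end{equation*}
is radially unbounded, so Theorem \ref{thm} gives consensus from every initial state. However, Assumption \ref{A2}(a) fails, because $x_c\equiv1$ is compatible with any input taking values in $[\frac12,\frac32]$. The steady-state step of \cite{shi2020hetero} is not available for this controller.

\subsection{An unbounded solution without consensus}\label{sec:unbounded}
Let $\kappa(s)=s^2/(1+s^2)$, so that $0\leq\kappa<1$. The derivative $\kappa'(s)=2s/(1+s^2)^2$ is bounded, globally Lipschitz and real analytic, and it has the sign of $s$. Take
\begin{align*}
H_{p1}:\quad&\dot x_1=\kappa'(x_2),\quad\dot x_2=-4x_1+u_{p1},&y_{p1}&=x_1;\\
H_{p2}:\quad&\dot x_3=-4x_3+u_{p2},&y_{p2}&=x_3;\\
H_c:\quad&\dot x_c=-x_c+u_c,&y_c&=x_c.
\end{align*}
The functions $V_{p1}=2x_1^2+\kappa(x_2)$, $V_{p2}=2x_3^2$ and $V_c=\frac12x_c^2$ are positive definite and satisfy
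\begin{gather*}
\dot V_{p1}=u_{p1}\dot y_{p1},\qquad\dot V_{p2}=u_{p2}\dot y_{p2}-\dot y_{p2}^2,\\
\dot V_c=u_c\dot y_c-\dot y_c^2.
\end{gather*}
Hence the plants are nonlinear NI and the controller is nonlinear OSNI. Assumptions \ref{A1} and \ref{A2} hold in full, and
\begin{equation*}
W=\kappa(x_2)+(x_1+x_3)^2+\tfrac12u_c^2+\tfrac12(x_c-u_c)^2
\end{equation*}
is positive definite. To give the plants equal state dimensions, as in \cite{shi2020hetero}, one may append to $H_{p2}$ a decoupled state $\dot x_4=-x_4$ with storage $x_4^2$.

To check Assumption \ref{A3}, let $u_{p1}=-u_{p2}=\bar U$ and suppose that $y_c\equiv\bar y_c$ on some interval of positive length. There, $x_1-x_3=\bar y_c$, and integration gives
\begin{equation*}
x_3=-\tfrac14\bar U+ce^{-4t},\qquad x_2=a+bt+ce^{-4t},
\end{equation*}
where $a,c$ are constants and $b=2\bar U-4\bar y_c$. The identity $\dot x_1=\dot x_3$ becomes
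\begin{equation*}
\kappa'(a+bt+ce^{-4t})=-4ce^{-4t}.
\end{equation*}
Both sides are real analytic in $t$, so they agree on all of $\mathbb R$. The left side is bounded, which forces $c=0$. Then $a+bt\equiv0$, so $b=0$ and $\bar y_c=\frac12\bar U$. Assumption \ref{A3} holds with $\gamma=\frac12$, and the network satisfies every hypothesis of \cite[Theorem~1]{shi2020hetero}.

Now close the loop and start from $x_1=5$ with all other states zero. The closed loop is globally Lipschitz, so the solution exists for all $t\geq0$. We claim that it always satisfies
\begin{equation}\label{eq:box}
4<x_1<6,\qquad|x_3|<3,\qquad|x_c|<10.
\end{equation}
Suppose that (\ref{eq:box}) first fails at time $T$, so that the corresponding non-strict inequalities hold on $[0,T]$. On this interval, variation of constants in $\dot x_3=-4x_3-x_c$ and $\dot x_c=-x_c+x_1-x_3$ gives $|x_3|\leq\frac52$ and $|x_c|\leq9$. Also, $\dot x_2=-4x_1+x_c\leq-6$, so $x_2\leq0$ and $\dot x_1\leq0$. Therefore
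\begin{equation*}
\frac{d}{dt}\kappa(x_2)=\dot x_1\dot x_2\geq-6\dot x_1,
\end{equation*}
which integrates to $0\leq5-x_1\leq\frac16\kappa(x_2)<\frac16$. Thus (\ref{eq:box}) holds at $T$, a contradiction.

It follows that $y_{p1}(t)-y_{p2}(t)>1$ for all $t\geq0$, while $x_2(t)\leq-6t$. Boundedness therefore cannot be removed from Theorem \ref{thm}, even under all the hypotheses of \cite{shi2020hetero}.

\section{Conclusion}
The consensus theorem of \cite{shi2020hetero} follows from one dissipation inequality and the choice of a disagreeing state of least storage. For nonlinear NI plants and nonlinear OSNI controllers on a connected graph, the zero-output conditions and the open-loop gain condition suffice for consensus along every bounded solution. A positive definite closed-loop storage function then gives local consensus, though not global consensus in general, and a radially unbounded one gives global consensus.

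\begin{thebibliography}{99}
\bibitem{lanzon2008}
A.~Lanzon and I.~R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~4, pp.~1042--1046, 2008.

\bibitem{petersen2010}
I.~R. Petersen and A.~Lanzon, ``Feedback control of negative-imaginary systems,'' \emph{IEEE Control Systems Magazine}, vol.~30, no.~5, pp.~54--72, 2010.

\bibitem{ghallab2018}
A.~G. Ghallab, M.~A. Mabrok, and I.~R. Petersen, ``Extending negative imaginary systems theory to nonlinear systems,'' in \emph{IEEE Conference on Decision and Control}, 2018, pp.~2348--2353.

\bibitem{ghallab2022}
A.~G. Ghallab and I.~R. Petersen, ``Negative imaginary systems theory for nonlinear systems: A dissipativity approach,'' arXiv:2201.00144, 2022.

\bibitem{shi2020identical}
K.~Shi, I.~G. Vladimirov, and I.~R. Petersen, ``Robust output feedback consensus for networked identical nonlinear negative-imaginary systems,'' arXiv:2005.11492, 2020.

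\bibitem{wang2015}
J.~Wang, A.~Lanzon, and I.~R. Petersen, ``Robust cooperative control of multiple heterogeneous negative-imaginary systems,'' \emph{Automatica}, vol.~61, pp.~64--72, 2015.

\bibitem{shi2020hetero}
K.~Shi, I.~G. Vladimirov, and I.~R. Petersen, ``Robust output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems,'' arXiv:2006.13505, 2020.

\bibitem{shi2020free}
K.~Shi, I.~R. Petersen, and I.~G. Vladimirov, ``Output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems with free body motion,'' arXiv:2011.14610, 2020.

\bibitem{chen2024}
Y.~Chen, K.~Shi, I.~R. Petersen, and E.~L. Ratnam, ``On the stability of networked nonlinear negative imaginary systems with applications to electrical power systems,'' arXiv:2406.01206, 2024.

\bibitem{barbashin1952}
E.~A. Barbashin and N.~N. Krasovskii, ``On stability of motion in the large'' (in Russian), \emph{Doklady Akademii Nauk SSSR}, vol.~86, pp.~453--456, 1952.

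\bibitem{lasalle1960}
J.~P. LaSalle, ``Some extensions of Liapunov's second method,'' \emph{IRE Transactions on Circuit Theory}, vol.~7, no.~4, pp.~520--527, 1960.

\bibitem{khalil2002}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
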